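# Unavoidable Outliers in Continuous Autoencoders of 3D Surfaces via Local Selections and Iterated Perforation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autoencoder for 3D point clouds is usually a continuous map that returns a fixed number of points. We study which surfaces such a map can reconstruct without outliers, with no limit on the code length, the network size or the number of points. For a compact family of smooth closed connected surfaces, we show that the least possible worst-case number of outliers equals a topological invariant, the sectional category of the family. A max-pooling encoder with a folding decoder attains this number, and no continuous graph filter lowers it. We then relate this number to the genus $g$ and prove that (1) it is zero for all compact families of genus $g$ if and only if $g=0$; (2) it is at least $m$ for some family whenever $g>1$ and $4^{m+1}$ divides $g-1$, so no fixed number of decoders suffices for all genera; (3) it is $O(g\log g)$ for every compact family of genus $g\ge2$; and (4) on a randomly rotated round torus, the best expected Chamfer loss of an $L$-Lipschitz autoencoder is $\Theta(L^{-2})$.

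| Compact family of surfaces | Unavoidable outliers |
|---|---|
| any family of genus $0$ | $0$ |
| all rotations of one surface of genus $g\ge1$ | $0$ if its rotational symmetries have a common fixed point on it, otherwise $1$ |
| a suitable family of genus $4^{m+1}+1$ | at least $m$ |
| any family of genus $g\ge2$ | $O(g\log g)$ |

TABLE I: **Outliers that no continuous autoencoder with a fixed number of outputs can avoid.**

## I. Introduction

A 3D point cloud is a finite sample of a surface, and an autoencoder is expected to return points on the same surface. In practice, shapes with holes are often reconstructed with stray points inside the holes [1], [5]. The usual explanation blames the template: a folding decoder deforms a 2D lattice [3], and a square does not have the topology of a torus.

Chen et al. [1] therefore added a learned graph and a graph filter, intended to cut and glue the lattice. They also proved an error bound of order $C^{-1/3}$ for code length $C$, valid for arbitrary point clouds. The decoder in that proof applies a hard threshold, whereas the trained networks are continuous. This leaves open which topologies a continuous decoder can reconstruct, and whether a graph filter enlarges that class.

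In this work, we find that the template is not the obstacle, since every closed connected surface is a smooth image of the square. The obstacle is that each output unit must choose a point of the input surface, and must do so continuously as the surface moves. For a rotating round torus this contradicts the hairy ball theorem.

That example depends on symmetry, and rotations of one surface never force more than one outlier. One might therefore expect a fixed number of spare points, or of alternative decoders, to repair every case. Our main result shows that this is false. We punch moving holes into a surface and take the boundary of the resulting thin shell. Each repetition of this step forces one more outlier, although the surface stays connected and never changes its topology within the family.

Our contributions, all for compact families of smooth closed connected surfaces, are as follows.

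- We identify the exact number of unavoidable outliers, and give a folding and filtering construction that attains it (Theorem 1).
- We show that genus zero is the only genus in which every family can be reconstructed without outliers (Theorems 2 and 3).
- We show that the number of unavoidable outliers is unbounded, growing at least logarithmically along a sequence of genera (Theorem 4). For $g\ge2$ it is bounded in terms of the genus alone (Theorem 5).
- We show that the obstruction is visible in the expected loss of Lipschitz networks on a rotating round torus, and find the sharp order (Theorem 6).

We do not determine the growth rate between $\log g$ and $g\log g$, and we prove no uniform upper bound in genus one.

## II. Related Works

We discuss earlier work on point-cloud decoders, on discontinuities in learning, and on sections of bundles.

### A. Point-Cloud Decoders

FoldingNet [3] deforms one lattice and AtlasNet [4] deforms several. The decoder of [1] filters a folded lattice on a learned graph, and TearingNet [5] breaks edges of the lattice. Dill et al. [6] note that an invertible deformation cannot change the topology of a template. Our lower bounds assume neither a template nor invertibility.

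### B. Discontinuities in Learning

Zhang et al. [7] showed that a finite planar set cannot be listed in a continuous way. This is known as the responsibility problem; see also [8]. Dym et al. [9] rule out continuous canonicalization for several groups. Theorem 3 is in the same spirit, but it concerns connected shapes, along which the output points are free to slide.

The obstructions of [10], [11] come from a latent space that is too small for the data manifold. Ours persist for every code length.

### C. Sections of Bundles

Sectional category and its cup-product bound are due to Schwarz [12]. Smale [13] used them to count branchings in root finding, and the value for orderings of finite configurations is now known exactly [14].

For abstract surface bundles, the use of finite symmetries to exclude a section is classical [15], and Chen and Salter [16] exclude sections on finite covers in high genus. The proof of Theorem 3 adapts the classical argument. Theorem 2 follows from Hatcher's proof of the Smale conjecture [17], and Theorem 4 uses the scanning theorem of McDuff and Segal [18], [19].

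We know of no earlier bounds on the growth of the sectional category for connected surfaces embedded in $\mathbb R^3$.

## III. Problem Formulation

### A. Families of Surfaces

Let $\mathcal M_g$ be the space of smooth closed connected surfaces of genus $g$ embedded in $\mathbb R^3$. It carries the $C^\infty$ topology, in which nearby surfaces differ by a normal displacement that is small together with its derivatives. A *family* is a nonempty compact subset $\mathcal F\subset\mathcal M_g$. The pairs $(\Sigma,x)$ with $x\in\Sigma$ form a fiber bundle over $\mathcal M_g$.

The *reach* $\tau$ of $\mathcal F$ is the largest number such that, for all $\Sigma\in\mathcal F$, every point at distance less than $\tau$ from $\Sigma$ has a unique nearest point on $\Sigma$. By compactness $\tau>0$. The nearest point depends continuously on the point and on $\Sigma$.

### B. Continuous Autoencoders

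*1) Encoder.* A max-pooling encoder [2] computes
$$\Psi(S)=\Big(\max_{x\in S}\psi_j(x)\Big)_{j=1}^C$$
with continuous features $\psi_j$. It is defined on all nonempty compact sets and is continuous in the Hausdorff distance.

A sample of $\Sigma$ that contains a maximizer of each feature has the same code as $\Sigma$. For this encoder, our worst-case lower bounds therefore also hold for inputs of $N\ge C$ points.

*2) Decoder.* A decoder is a continuous map $\Phi:\mathbb R^C\to(\mathbb R^3)^M$. Fully connected and folding decoders are examples. So are the filtered outputs $\frac12(I+A)X'$ and $(\mu I+\mathcal L)^{-1}X'$ of [1], where $\mu>0$ and the coarse points $X'$, the adjacency matrix $A$ and the Laplacian $\mathcal L$ depend continuously on the code.

More generally, we call any continuous map
$$F=(F_1,\dots,F_M):\mathcal F\to(\mathbb R^3)^M$$
an *autoencoder*.

*3) Loss function.* An output $F_i(\Sigma)$ is an *outlier* if its distance from $\Sigma$ is at least $\tau$. We also use the Hausdorff distance, and the augmented Chamfer distance of [1],
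$$\max\Big\{\frac1{\operatorname{area}\Sigma}\int_\Sigma\min_i\|x-F_i(\Sigma)\|\,dx,\ \ \frac1M\sum_{i=1}^M\operatorname{dist}(F_i(\Sigma),\Sigma)\Big\}.\tag{1}$$

**Definition 1.** A *selection* on $U\subset\mathcal F$ is a continuous map $s:U\to\mathbb R^3$ with $s(\Sigma)\in\Sigma$. Let $\omega(\mathcal F)$ be the least $m$ such that $\mathcal F$ is covered by $m+1$ open subsets that have selections.

Thus $\omega(\mathcal F)$ is the sectional category of the bundle above. It is finite because $\mathcal F$ is compact.

## IV. Network Architecture

This section builds the autoencoder that attains our bound. Fix a family $\mathcal F$ and a tolerance $\varepsilon>0$, and put $m=\omega(\mathcal F)$.

### A. Encoder

We first recall why networks approximate every autoencoder $F$, which is essentially the universality result of [2].

Let $\mathcal H$ be the compact space of nonempty closed subsets of a cube that contains all surfaces of $\mathcal F$. On the compact set $\mathcal F$ the Hausdorff and $C^\infty$ topologies agree. Hence $F$ extends continuously to $\mathcal H$ by Tietze's theorem.

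The functions $S\mapsto\max_{x\in S}(-\|x-q\|)$, $q\in\mathbb R^3$, separate the points of $\mathcal H$. By the Stone–Weierstrass theorem, each $F_i$ is uniformly close to a polynomial map $p_i(c)$ of a code $c$ formed by finitely many of them.

Give output $i$ its own node $\hat z_i$ of a 2D lattice. Multilayer perceptrons approximate both the features and the folding map $(\hat z_i,c)\mapsto p_i(c)$. So a max-pooling encoder with a folding decoder approximates $F$ to any accuracy, uniformly on $\mathcal F$ and on all sufficiently dense samples.

### B. Decoder: Folding Module

Let $D$ bound the intrinsic diameters of the surfaces in $\mathcal F$. Fix a smooth map $\Lambda$ from $[0,1]^2$ onto the sphere of radius $D$ about the origin. For $x\in\Sigma$, let $\Pi_x$ be the orthogonal projection onto $T_x\Sigma$, and put
$$f(\Sigma,x,z)=\exp_x^\Sigma\big(\Pi_x\Lambda(z)\big).\tag{2}$$

The sphere projects onto the tangent disc of radius $D$. By the Hopf–Rinow theorem, $z\mapsto f(\Sigma,x,z)$ therefore maps the square onto $\Sigma$.

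The map $f$ is continuous on a compact space. Hence there are lattice nodes $z_1,\dots,z_K$ whose images are $\varepsilon$-dense in $\Sigma$ for every pair $(\Sigma,x)$. One selected point thus generates a whole reconstruction.

### C. Decoder: Graph-Filtering Module

Take open sets $U_0,\dots,U_m$ that cover $\mathcal F$ and have selections $s_0,\dots,s_m$. Take a partition of unity $\lambda_0,\dots,\lambda_m$ with closed supports $\mathcal F_a\subset U_a$. Define the coarse points
$$x'_{a,k}(\Sigma)=f(\Sigma,s_a(\Sigma),z_k),\qquad \Sigma\in\mathcal F_a,\tag{3}$$
and extend them continuously to all of $\mathcal F$.

Divide $[0,1]$ into consecutive intervals $J_0,\dots,J_m$ of lengths $\lambda_0(\Sigma),\dots,\lambda_m(\Sigma)$. Let $I_i=[(i-1)/M,\,i/M]$, and let $k(i)\in\{1,\dots,K\}$ be congruent to $i$ modulo $K$. The outputs are
$$F_i(\Sigma)=\sum_{a=0}^m M\,|I_i\cap J_a|\;x'_{a,k(i)}(\Sigma).\tag{4}$$

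The weights are continuous and nonnegative, and they sum to one for each $i$. Hence (4) is an averaging filter on a bipartite graph that depends on the input.

## V. Theoretical Analysis

### A. Number of Outliers

This subsection shows that $\omega(\mathcal F)$ is exactly the number of unavoidable outliers.

**Theorem 1.** *Let $\mathcal F$ be a family with reach $\tau$, let $m=\omega(\mathcal F)$, and let $0<\varepsilon<\tau$.*

*(a) For every autoencoder and every choice of at most $m$ of its outputs, there is a surface in $\mathcal F$ on which all the chosen outputs are outliers.*

*(b) For all sufficiently large $M$, there is an autoencoder such that on every $\Sigma\in\mathcal F$ at most $m$ outputs lie off $\Sigma$, and the others are $\varepsilon$-dense in $\Sigma$.*

*(c) The least number of autoencoders needed so that each $\Sigma\in\mathcal F$ is reconstructed by one of them within Hausdorff distance $\varepsilon$ is $m+1$.*

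*Proof.* (a) The set $\{\Sigma:\operatorname{dist}(F_i(\Sigma),\Sigma)<\tau\}$ is open. The nearest point to $F_i(\Sigma)$ is a selection on it. By Definition 1, at most $m$ such sets cannot cover $\mathcal F$.

(b) Use (4) with $M\ge(m+1)(K+1)$. The partition $J_0,\dots,J_m$ has at most $m$ interior breakpoints. So all but at most $m$ of the intervals $I_i$ lie in a single $J_a$. For such an $i$ we have $\lambda_a(\Sigma)>0$, and $F_i(\Sigma)=x'_{a,k(i)}(\Sigma)\in\Sigma$.

Some $J_a$ has length at least $1/(m+1)\ge(K+1)/M$. It contains $K$ consecutive intervals $I_i$. The corresponding outputs are the $K$ points (3), which are $\varepsilon$-dense.

(c) For each $a$, the points (3) form an autoencoder that succeeds on $\mathcal F_a$. These $m+1$ sets cover $\mathcal F$. Conversely, given at most $m$ autoencoders, apply (a) to the list of their first outputs. ∎

By Section IV-A, a folding network realizes (b) up to an arbitrarily small displacement of the outputs. Part (a) shows that a graph filter cannot lower the count. Deleting at most $m$ nodes of the output graph does remove the outliers, but this leaves the model with a fixed number of outputs.

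### B. Genus Zero and Positive Genus

We next decide in which genera outliers can always be avoided.

**Theorem 2.** *Every family $\mathcal F\subset\mathcal M_0$ has $\omega(\mathcal F)=0$.*

*Proof.* Hatcher proved that the space of smoothly embedded 2-spheres in $\mathbb R^3$ is contractible [17, Appendix]. The inclusion $\mathcal F\to\mathcal M_0$ is therefore null-homotopic. The bundle of pairs $(\Sigma,x)$ is then trivial over $\mathcal F$, so it has a section. ∎

**Theorem 3.** *Let $\Sigma\in\mathcal M_g$ with $g\ge1$. Let $\mathcal F=\{R\Sigma:R\in SO(3)\}$ and $G=\{R\in SO(3):R\Sigma=\Sigma\}$. Then $\omega(\mathcal F)=0$ if some point of $\Sigma$ is fixed by all of $G$, and $\omega(\mathcal F)=1$ otherwise. The second case occurs for every $g\ge1$.*

*Proof.* The family $\mathcal F\cong SO(3)/G$ is a closed manifold of dimension at most three. Triangulate it. An open regular neighborhood of the 1-skeleton and the complement of the 1-skeleton are both homotopy equivalent to graphs. A bundle with path-connected fibers has a section over such a space, so $\omega(\mathcal F)\le1$.

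If $G$ fixes $x\in\Sigma$, then $s(R\Sigma)=Rx$ is a selection on $\mathcal F$.

Conversely, let $s$ be a selection on $\mathcal F$, and let $q:S^3\to SO(3)$ be the double cover. Define $\psi:S^3\to\Sigma$ by
$$\psi(v)=q(v)^{-1}s(q(v)\Sigma).$$
For $\gamma\in G$ and $\hat\gamma\in q^{-1}(\gamma)$, we have $\psi(v\hat\gamma^{-1})=\gamma\psi(v)$.

Give $\Sigma$ the unique constant-curvature metric of unit area in its conformal class. Then $G$ acts by isometries, and the universal cover $\tilde\Sigma$ is the Euclidean or the hyperbolic plane.

Since $S^3$ is simply connected, $\psi$ lifts to $\tilde\psi:S^3\to\tilde\Sigma$. Choose the lift $\tilde\gamma$ of $\gamma$ that sends $\tilde\psi(1)$ to $\tilde\psi(\hat\gamma^{-1})$. Uniqueness of lifts gives
$$\tilde\gamma\tilde\psi(v)=\tilde\psi(v\hat\gamma^{-1})\qquad\text{for all }v.$$

So every $\tilde\gamma$ preserves the compact set $\tilde\psi(S^3)$. It therefore fixes the center of the unique smallest disc containing that set. The projection of this center to $\Sigma$ is fixed by $G$.

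Finally, take the standard surface with $g$ holes in a row, invariant under the half-turns about the three coordinate axes. Their only common fixed point is the origin. The origin is not on the surface, since all three half-turns would otherwise fix the outward normal there. ∎

Even with unlimited code length, the Hausdorff error of a continuous autoencoder on these families is at least $\tau$. Compactness matters when Theorem 2 is applied to networks. A torus is a Hausdorff limit of spheres, so the network must depend on the family of spheres.

### C. Growth with the Genus

We now prove the main lower bound.

**Theorem 4.** *Let $m\ge1$ and $g>1$, and suppose that $4^{m+1}$ divides $g-1$. Then some family $\mathcal F\subset\mathcal M_g$ has $\omega(\mathcal F)\ge m$.*

All homology and cohomology in this subsection has coefficients in $\mathbb F_2$ unless stated otherwise.

**Definition 2.** An *$m$-obstruction in genus $g$* consists of a nonempty finite CW complex $B$, a continuous map $b\mapsto\Sigma_b\in\mathcal M_g$, and classes $u_1,\dots,u_m\in H^2(B)$ such that

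- each $u_j$ pulls back to zero on $E=\{(b,y):y\in\Sigma_b\}$; and
- $u_1\cdots u_m\ne0$.

The following lemma is Schwarz's cup-product bound [12].

**Lemma 1.** *An $m$-obstruction gives a family $\mathcal F=\{\Sigma_b:b\in B\}$ with $\omega(\mathcal F)\ge m$.*

*Proof.* Otherwise $B$ is covered by open sets $U_1,\dots,U_m$ over which $E\to B$ has sections. The inclusion of $U_j$ factors through $E$, so $u_j$ vanishes on $U_j$ and lifts to $H^2(B,U_j)$. The product of these lifts lies in $H^{2m}(B,B)=0$, a contradiction. ∎

Our holes will be indexed by configurations, so we recall the scanning map. Let $\Sigma\in\mathcal M_g$ have outward normal $\nu:\Sigma\to S^2$, which has degree $1-g$. Let $P_n(\Sigma)$ be the space of $n$-point subsets of $\Sigma$, and let $d$ be the intrinsic distance.

Fix $r_0>0$ below the injectivity radius. For $X\in P_n(\Sigma)$, put
$$r=\tfrac13\min\big(\{r_0\}\cup\{d(x,x'):x,x'\in X,\ x\ne x'\}\big).\tag{5}$$
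Define $\sigma_X:\Sigma\to S^2$ as follows. If $d(y,X)\ge r$, put $\sigma_X(y)=-\nu(y)$. If $d(y,x)<r$ for some $x\in X$, let $v=\exp_y^{-1}(x)$ and put
$$\sigma_X(y)=\cos\frac{\pi\|v\|}{r}\,\nu(y)+\sin\frac{\pi\|v\|}{r}\,\frac{v}{\|v\|},\tag{6}$$
where the last term is zero at $v=0$.

This is the usual scanning map, with the one-point compactification of each tangent plane identified with $S^2$. The map $-\nu$ has degree $g-1$ and each disc adds one. So $\sigma_X$ has degree $n+g-1$.

**Scanning theorem** (McDuff [18], with the range due to Segal [19]; see also [20]). *The map $X\mapsto\sigma_X$, from $P_n(\Sigma)$ to the space of continuous maps $\Sigma\to S^2$ of degree $n+g-1$, induces an isomorphism on $H_i$ for $i<n/2$.*

**Lemma 2 (Perforation).** *Suppose that there is an $m$-obstruction in genus $g$, and that $g-1>2m+2$. Then there is an $(m+1)$-obstruction in genus $4g-3$.*

*Proof.* Let $B$, $\Sigma_b$, $E$ and $u_1,\dots,u_m$ be as in Definition 2, and let $\nu_b$ be the outward normal of $\Sigma_b$. Put
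$$n=2(g-1),\qquad q=2m+2<n/2.$$
Since $B$ is compact, one $r_0$ serves for all $b$. Let $P_b=P_n(\Sigma_b)$, and let $Y_b$ be the space of maps $\Sigma_b\to S^2$ of degree $3(g-1)$. These spaces form fiber bundles $P$ and $Y$ over $B$. Scanning is a fiber-preserving map $P\to Y$.

*Step 1: A new class.* Let $\mathcal K=K(\mathbb F_2,2)$, with base point $*$, so that homotopy classes of maps to $\mathcal K$ are classes in $H^2$. Let $\eta$ generate $H^2(S^2)$.

The class $\eta\times1+1\times\eta$ vanishes on the antidiagonal of $S^2\times S^2$. It is therefore represented by a map
$$\theta:S^2\times S^2\to\mathcal K\quad\text{with}\quad\theta(w,-w)=*.\tag{7}$$

Let $\tilde Y_b$ be the space of triples $(f,k,h)$, where $f\in Y_b$, $k\in\mathcal K$, and $h:\Sigma_b\times[0,1]\to\mathcal K$ is continuous with
$$h(y,0)=\theta(\nu_b(y),f(y)),\qquad h(y,1)=k.\tag{8}$$
Let $\tilde P_b$ be the space of triples $(X,k,h)$ that satisfy (8) with $f=\sigma_X$.

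These spaces form Serre fibrations $\tilde Y\to B$ and $\tilde P\to B$. Indeed, over a set where $E$ is trivial, the projections to $Y$ and $P$ are pullbacks of the path fibration $(k,h)\mapsto h(\cdot,0)$.

The coordinate $k$ defines a class $u\in H^2(\tilde Y)$. We use the names $u_1,\dots,u_m,u$ also for the pullbacks of these classes.

*Step 2: The product $u_1\cdots u_mu$ is nonzero on $\tilde Y$.* Choose $\phi:S^2\to S^2$ of degree $-3$, and consider the map
$$S^2\times SO(3)\to\mathcal K,\qquad(w,R)\mapsto\theta(w,R\phi(w)).\tag{9}$$
Since $H^1(S^2)=0$, its class is determined by its restrictions to the two factors.

On $S^2$ the class is $(1-3)\eta=0$. On $SO(3)$ it is the pullback $\zeta$ of $\eta$ under a map $R\mapsto Rw_0$. That map is a circle bundle with Euler number $\pm2$, which is even. The Gysin sequence therefore gives $\zeta\ne0$.

Hence there is a homotopy $h^0(w,R,t)$ from (9) to a map $(w,R)\mapsto k(R)$, where $k:SO(3)\to\mathcal K$ represents $\zeta$.

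The map $R\circ\phi\circ\nu_b$ has degree $3(g-1)$. So
$$(b,R)\longmapsto\big(R\circ\phi\circ\nu_b,\ k(R),\ h^0(\nu_b(\cdot),R,\cdot)\big)$$
is a continuous map $B\times SO(3)\to\tilde Y$ over $B$. It pulls $u_1\cdots u_mu$ back to $(u_1\cdots u_m)\times\zeta$, which is nonzero by the Künneth theorem.

*Step 3: The product remains nonzero on $\tilde P$.* Fix $b$, and let $Z$ be the space of null-homotopic maps $\Sigma_b\to\mathcal K$. For $f\in Y_b$, the map $\theta(\nu_b,f)$ lies in $Z$, because $(1-g)+3(g-1)$ is even.

We have $\pi_i(Z)=H^{2-i}(\Sigma_b)$ for $i\ge1$. The inclusion $\mathcal K\to Z$ of the constant maps is an isomorphism on $\pi_i$ for $i\ge2$, and $\mathcal K$ is simply connected. Up to weak equivalence, this inclusion is thus the universal cover of $Z$. Its deck group is the finite 2-group $\Delta=H^1(\Sigma_b)$.

By (8), the spaces $\tilde Y_b$ and $\tilde P_b$ are the homotopy pullbacks of this cover. Interpreting pairs through mapping cylinders, we obtain
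$$H_i(\tilde Y_b,\tilde P_b)=H_i(Y_b,P_b;\mathbb F_2[\Delta]),$$
with local coefficients on the right.

Because $\Delta$ is a finite 2-group, the augmentation ideal of $\mathbb F_2[\Delta]$ is nilpotent. Its powers give a finite filtration of the local system, with constant quotients. The scanning theorem gives $H_i(Y_b,P_b)=0$ for $i\le q$. The long exact coefficient sequences then give
$$H_i(\tilde Y_b,\tilde P_b)=0\qquad(i\le q).$$

By the relative Serre spectral sequence over $B$, we have $H_i(\tilde Y,\tilde P)=0$ for $i\le q$. Thus $H_q(\tilde P)\to H_q(\tilde Y)$ is onto.

By Step 2, some singular $q$-cycle in $\tilde P$ pairs nontrivially with $u_1\cdots u_mu$. This cycle comes from a finite complex $B'$ with a map to $\tilde P$. On $B'$ we have $u_1\cdots u_mu\ne0$.

*Step 4: The new surfaces.* Fix a smooth function $\beta:[0,\infty)\to[0,2]$ that equals $2$ on $[0,1]$, equals $0$ on $[4/3,\infty)$, and has negative derivative in between. Fix $\delta>0$ below the reach of the old family.

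For $b'\in B'$ with image $(b,X,k,h)\in\tilde P$, take $r$ from (5) and define
$$\Sigma'_{b'}=\Big\{y+\delta t\,\nu_b(y):\ y\in\Sigma_b,\ \ t^2+\sum_{x\in X}\beta\big(d(y,x)/r\big)=1\Big\}.\tag{10}$$

The discs of radius $4r/3$ about the points of $X$ are embedded and disjoint. So the function of $(y,t)$ in (10) is smooth. The value $1$ is regular: either $t\ne0$, or one term $\beta$ equals $1$ and has nonzero gradient.

Since $|t|\le1$ and $\delta$ is below the reach, (10) is a smooth closed embedded surface. It depends continuously on $b'$ by the implicit function theorem.

This surface is the double of $\Sigma_b$ with $n$ open discs removed. It is therefore connected, and its Euler characteristic is $2(2-2g-n)=8-8g$. Its genus is $4g-3$.

*Step 5: All the classes vanish on the new total space $E'$.* The map $(b',\,y+\delta t\nu_b(y))\mapsto(b,y)$ sends $E'$ continuously to $E$, over $B'\to B$. Hence $u_1,\dots,u_m$ vanish on $E'$.

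At every point of (10) we have $d(y,X)>r$, and so $\sigma_X(y)=-\nu_b(y)$. By (7) and (8), the path $h(y,\cdot)$ runs from $*$ to $k$. These paths depend continuously on the point of $E'$. They form a null-homotopy of $k:E'\to\mathcal K$, so $u$ vanishes on $E'$ as well. ∎

*Proof of Theorem 4.* Write $g-1=4^{m+1}\ell$ with $\ell\ge1$, and put $g_j=4^{j+1}\ell+1$. A single surface is a $0$-obstruction in genus $g_0$.

We have $g_j-1\ge4^{j+1}>2j+2$ and $g_{j+1}=4g_j-3$. Applying Lemma 2 for $j=0,\dots,m-1$ gives an $m$-obstruction in genus $g_m=g$. Lemma 1 completes the proof. ∎

Informally, each generation of holes sweeps the surface left by the previous generation and catches one more output. The scanning theorem supplies a family of hole patterns that performs this sweep without collisions.

Combining Theorems 1 and 4 gives the following statement about networks.

**Corollary 1.** *For every $m\ge1$, there are a compact family of smooth closed connected surfaces of genus $4^{m+1}+1$ and a number $\tau>0$, depending on $m$, with two properties.*

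- *Every continuous autoencoder with at least $m$ outputs places $m$ of them at distance at least $\tau$ from some input surface.*
- *For any $m$ continuous autoencoders, there is one surface on which all of them have Hausdorff error at least $\tau$.*

The number $\tau$ does not depend on the code length, the architecture or the number of outputs.

### D. Upper Bound in Terms of the Genus

A family can have arbitrarily many parameters, and its surfaces can be thin or knotted. For $g\ge2$, none of this can raise the number of outliers beyond a bound set by the genus.

**Theorem 5.** *There is an absolute constant $c$ such that $\omega(\mathcal F)\le c\,g\log g$ for every $g\ge2$ and every family $\mathcal F\subset\mathcal M_g$.*

*Proof.* The outward normal makes each surface a Riemann surface. We use the following standard facts [15], [21].

- The mapping class group acts properly discontinuously on Teichmüller space $\mathcal T$. It also acts on the universal curve over $\mathcal T$, where it induces exactly the isomorphisms between fibers.
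- A continuous family of surfaces is locally pulled back from the universal curve. In particular, there is a continuous map $\pi$ from $\mathcal F$ to the quotient $Q$ of $\mathcal T$.
- The stabilizer $\Gamma$ of $t\in\mathcal T$ is the automorphism group of the fiber over $t$, and $|\Gamma|\le84(g-1)$.
- The fixed set of $\Gamma$ in $\mathcal T$ is a manifold of dimension $6g'-6+2\ell$. Here the quotient of the fiber by $\Gamma$ has genus $g'$ and $\ell$ branch points.

We also use Ostrand's theorem [22]. If a subspace of a separable metric space has dimension at most $D$, then every cover of it by open sets can be refined to a cover consisting of $D+1$ collections of pairwise disjoint open sets.

*Step 1: Strata.* Let $Q_j\subset Q$ consist of the points with $2^j\le|\Gamma|<2^{j+1}$. Take $t$ over $Q_j$. Choose a $\Gamma$-invariant open neighborhood $V$ of $t$ that is disjoint from its translates by elements outside $\Gamma$. Then $V/\Gamma$ is an open subset of $Q$.

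Every point of $V$ has its stabilizer inside $\Gamma$, and proper subgroups of $\Gamma$ have order less than $2^j$. So $Q_j\cap(V/\Gamma)$ is homeomorphic to the fixed set of $\Gamma$ in $V$.

The Riemann–Hurwitz formula gives $2g-2\ge|\Gamma|(2g'-2+\ell/2)$. Therefore
$$\dim Q_j\le8(g-1)2^{-j}+2.\tag{11}$$

*Step 2: Local selections.* Choose a local section of the universal curve through a point over $t$ whose $\Gamma$-orbit is free. After shrinking $V$, the $\Gamma$-translates of this section are disjoint.

Their union is $\Gamma$-invariant. It therefore marks, continuously, an unordered set of $|\Gamma|$ distinct points on each surface in $\pi^{-1}(V/\Gamma)$.

The space of $|\Gamma|$-point subsets of $\mathbb R^3$ is a manifold of dimension $3|\Gamma|$, on which one of the points can be chosen locally. By Ostrand's theorem, it is covered by $3|\Gamma|+1\le6\cdot2^j$ open sets, each with a continuous choice of one point. Hence $\pi^{-1}(V/\Gamma)$ is covered by at most $6\cdot2^j$ open sets with selections.

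*Step 3: Counting.* Apply Ostrand's theorem to the cover of $Q_j$ by the sets $V/\Gamma$. Selections on disjoint open sets combine into one selection. By (11), the number of open sets with selections needed to cover $\mathcal F$ is at most
$$\sum_{j\ge0:\ 2^j\le84(g-1)}\big(8(g-1)2^{-j}+3\big)\cdot6\cdot2^j=O(g\log g).$$
∎

### E. Expected Chamfer Loss

The outliers in Theorem 1(b) contribute only $O(1/M)$ to the loss (1) for a fixed family. So this loss can tend to zero while the Hausdorff error stays at least $\tau$. We show on the simplest example that this requires an unbounded Lipschitz constant, even for the expected loss.

For $a\in S^2$, let $T_a$ be the torus of revolution centered at the origin, with axis $a$ and radii $1$ and $1/2$. Call an autoencoder on this family *$L$-Lipschitz* if each output is $L$-Lipschitz for the Hausdorff distance. Let $e(L)$ be the infimum of the expected loss (1) for uniformly random $a$, over all $M$ and all $L$-Lipschitz autoencoders.

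**Theorem 6.** *For all $L\ge0$,*
$$e(L)\ge\frac1{576(L+1)^2}.$$
*Moreover, $e(L)=O(L^{-2})$ as $L\to\infty$.*

*Proof.* Let $\Pi_a$ be the orthogonal projection onto $a^\perp$. For each $i$, the tangent vector field $a\mapsto\Pi_aF_i(T_a)$ on $S^2$ vanishes at some $a_i$. There the output lies on the axis, at distance at least $1/2$ from the torus.

The Hausdorff distance between $T_a$ and $T_{a_i}$ is at most $\frac32\|a-a_i\|$. Therefore
$$\operatorname{dist}(F_i(T_a),T_a)\ge\tfrac12-\tfrac32(L+1)\|a-a_i\|.$$
The right side is at least $1/4$ on the cap $\|a-a_i\|\le1/(6(L+1))$. This cap has probability $1/(144(L+1)^2)$. Averaging over $i$ gives the lower bound.

For the upper bound, fix a unit vector $v$ and $0<\delta<1$. On the tori with $\|\Pi_av\|\ge\delta$, use the selection
$$s(T_a)=\tfrac32\,\Pi_av/\|\Pi_av\|.$$
Two tori whose axes meet at angle $\alpha\le\pi/2$ have Hausdorff distance at least $\sin\alpha$, as their heights along one axis show. So $s$ is $O(1/\delta)$-Lipschitz.

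On this family, the map (2) is a smooth function on a compact manifold with corners. The outputs $f(T_a,s(T_a),z_k)$ are thus $O(1/\delta)$-Lipschitz, uniformly in the lattice. Extend each coordinate to all the tori with the same Lipschitz constant, and clip it to $[-2,2]$.

The remaining tori have probability $1-\sqrt{1-\delta^2}\le\delta^2$, and the loss on them is bounded. On the other tori the loss tends to zero uniformly as the lattice is refined. Taking $\delta$ to be a large constant multiple of $1/L$ gives the claim. ∎

## VI. Conclusions

For a compact family of smooth closed connected surfaces, the number of outliers that a continuous autoencoder must produce is the sectional category of the family. The analysis shows that (i) folding attains this number and graph filtering cannot lower it; (ii) it vanishes for all families exactly in genus zero; and (iii) it is at least logarithmic along a sequence of genera, and is $O(g\log g)$ for every genus $g\ge2$.

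Avoiding outliers on all such families therefore requires a decoder that can delete points or switch between reconstructions. The number of deletions or alternatives cannot be bounded independently of the genus. The true growth rate and a uniform bound in genus one remain open.
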